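# Bandit Trend Filtering: Adaptive Minimax Regret under Variation Budgets of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed bandits whose mean rewards have bounded total variation of order $r$, the classes underlying trend filtering. Order one is the variation budget of Besbes et al. (2014). We show that for every $r$, the minimax dynamic regret under budget $V$ is, up to logarithmic factors,
$$\min\Big\{T,\ \sqrt{KT}+K^{\frac{r}{2r+1}}V^{\frac1{2r+1}}T^{\frac{r+1}{2r+1}}\Big\}.$$
One algorithm attains this rate knowing neither $r$ nor $V$. The budget need only constrain the differences between arms. The same algorithm is minimax for Hölder-smooth rewards of every exponent.

The proof has two parts. The first is a black-box restarting scheme that remains valid when the optimal value moves over time. The second learns $K$ polynomial trends from $\tilde O(K)$ pairwise regressions, using Davenport–Schinzel sequences. We also obtain the optimal dependence on $V$ and $T$, adaptively and at every order, for linear bandits with changing action sets.

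## 1 Introduction

In a multi-armed bandit, a learner picks one of $K$ arms in each of $T$ rounds and sees only that arm's reward. When the reward distributions change, performance is measured by *dynamic regret*, the loss relative to playing the best arm in every round.

The standard model of change bounds the sum of the first differences of the mean rewards (Besbes et al., 2014). This charges a steady trend as much as an erratic path of the same length. Two arms with linear trends can use a constant budget, for which the model guarantees only $T^{2/3}$ regret.

The remedy in regression is to bound the sum of $r$-th differences. Polynomials of degree below $r$ are then free, and the budget can be spent unevenly, for example on a few sharp turns. These classes are well understood in offline estimation and in online forecasting. To our knowledge, their minimax bandit regret has not been determined for any $r\ge2$, even with a known budget. We determine it for all $r$ and attain it without parameter knowledge.

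Existing adaptive algorithms are analyzed over periods in which the optimal value is nearly constant, or in which one arm remains good. Polynomial trends have neither property. With $K$ linear trends the second-order budget is zero, yet every arm can take a turn as the best. The optimal rate requires following all of these changes at a total cost of $\tilde O(\sqrt{KT})$, the cost of a single stationary problem.

### 1.1 Further Related Work

**Variation Budgets and Switching Bandits.** Besbes et al. (2014) proved the rate $K^{1/3}V^{1/3}T^{2/3}$ for a known first-order budget. Min and Russo (2023) gave a version that ignores variation shared by all arms. Randomly scheduled re-exploration removed the need to know the amount of change (Auer et al., 2019; Chen et al., 2019). Wei and Luo (2021) turned this into a black-box reduction, which requires a nearly constant optimal value on near-stationary periods. Other adaptive bounds count changes of the best arm (Abbasi-Yadkori et al., 2023) or only *significant shifts* (Suk and Kpotufe, 2022).

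**Smooth Non-Stationary Bandits.** Manegueu et al. (2021) treated piecewise polynomial and Hölder-continuous means with known parameters. Jia et al. (2023) obtained $T^{3/5}$ regret for twice differentiable rewards and left higher orders open.

The closest work is Suk (2024), who bounds the number of significant shifts through Rolle's theorem and obtains adaptive minimax rates for every Hölder exponent $\beta$. That result assumes smoothness of each arm's gap *to the current best arm*. If the two best arms cross with different slopes, their gaps have corners, and for $\beta>1$ the Hölder coefficient grows polynomially with $T$. Our Hölder class contains that class and also allows such crossings. Proposition 4 shows that bounds in terms of significant shifts lose a factor $\sqrt K$ on our classes.

**Trend Filtering.** Higher-order total variation classes appear in Mammen and van de Geer (1997) and Tibshirani (2014). Baby and Wang (2020) gave adaptive, nearly minimax online forecasters for them. No exploration is needed in those settings.

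**Non-Stationary Linear Bandits.** Hu et al. (2026) handle a first-order budget with changing, even adaptively chosen, action sets. Their restarts are tuned to the budget, and they remove the tuning at the additional cost of the bandit-over-bandit method of Cheung et al. (2019).

### 1.2 Contributions

1. We determine the minimax regret in $K$, $V$ and $T$ at every order, up to logarithmic factors (Theorem 1 and Corollary 3).
2. We give one algorithm, with inputs $K$ and $T$ only, that adapts to the best piecewise polynomial approximation of the differences between arms (Theorem 2).
3. We prove a black-box reduction that needs only a regret bound from its base algorithm (Theorem 5).
4. As a secondary result, we apply the reduction to linear bandits with changing action sets (Theorem 7).

| Model | Adaptive? | Leading regret term |
|---|---|---|
| Order $1$ (Besbes et al., 2014) | No | $K^{1/3}V^{1/3}T^{2/3}$ |
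| Order $1$ (Chen et al., 2019; Wei and Luo, 2021) | Yes | $K^{1/3}V^{1/3}T^{2/3}$ |
| Hölder rewards, $\beta=2$, $K=2$ (Jia et al., 2023) | No | $\lambda^{1/5}T^{3/5}$ |
| Hölder gaps to the best arm (Suk, 2024) | Yes | $K^{\frac{\beta}{2\beta+1}}\lambda^{\frac1{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}$ |
| **Every order $r$ (this work)** | Yes | $K^{\frac{r}{2r+1}}V^{\frac1{2r+1}}T^{\frac{r+1}{2r+1}}$ |
| **Hölder rewards, every $\beta$ (this work)** | Yes | $K^{\frac{\beta}{2\beta+1}}\lambda^{\frac1{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}$ |

*Table 1: Dynamic regret bounds, omitting logarithmic factors.*

## 2 Problem Setup

### 2.1 Preliminaries and Notation

Let $2\le K\le T$. The reward vectors $Y_t\in[0,1]^K$ are independent across rounds, and their distributions are fixed before play. Their means are $\mu_t$. In round $t$, an algorithm $\pi$ plays an arm $\pi_t$ and observes $Y_t(\pi_t)$. We write
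$$\delta_t(a)=\max_b\mu_t(b)-\mu_t(a),\qquad R(\pi,T)=\mathbb E\sum_{t=1}^T\delta_t(\pi_t).$$
Intervals are sets of consecutive integers. For $u\in\mathbb R^K$, define the seminorm $\operatorname{osc}(u)=\max_{a,b}|u(a)-u(b)|$. The forward difference is $Du_t=u_{t+1}-u_t$.

**Notation.** Throughout, $\ell=\lceil\log_2T\rceil+1$ and $M=\ell+1$. Thus $\ell\le T$ and $e^{-\ell}\le1/(2T)$. The constants $C$ and $C_0$ are universal, and $C$ may change between lines. A subscript $r$ or $\beta$ marks dependence on that parameter alone. We abbreviate
$$\mathsf R_\beta(V)=\sqrt{KT}+K^{\frac{\beta}{2\beta+1}}V^{\frac1{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}.$$

### 2.2 Higher-Order Variation

**Definition 1 (Variation of Order $r$).** For an integer $r\ge1$, let
$$V_r=T^{r-1}\sum_{t=1}^{T-r}\operatorname{osc}(D^r\mu_t).$$

The factor $T^{r-1}$ is the usual scaling, under which a fixed smooth function of $t/T$ has $V_r=O(1)$. Adding the same arbitrary sequence to every arm leaves $V_r$ unchanged. Since $\operatorname{osc}(u)\le2\|u\|_\infty$, our upper bounds also cover budgets defined with the maximum norm.

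**Definition 2 (Hölder Rewards).** An environment is $(\beta,\lambda)$-*Hölder* if $\mu_t(a)=b_t+f_a(t/T)$, where the sequence $b_t$ is arbitrary and, for an integer $m\ge 0$ with $m\le\beta\le m+1$, every $f_a$ is $m$ times differentiable on $[0,1]$ with
$$|f_a^{(m)}(x)-f_a^{(m)}(x')|\le\lambda|x-x'|^{\beta-m}.$$

Taking $b_t=0$ gives smooth rewards. Taking $b_t=\max_a\mu_t(a)$ gives smooth gaps to the best arm.

## 3 Dynamic Regret Lower Bound

**Theorem 1 (Proof in Appendix A).** Let $r\ge1$ and $V\ge0$. For every algorithm $\pi$, some environment with $V_r\le V$ has
$$R(\pi,T)\ge c_r\min\{T,\mathsf R_r(V)\}.$$
Likewise, for $\beta,\lambda>0$, some $(\beta,\lambda)$-Hölder environment has $R(\pi,T)\ge c_\beta\min\{T,\mathsf R_\beta(\lambda)\}$.

The proof is a standard hidden-bump argument, as in Besbes et al. (2014), Jia et al. (2023) and Suk (2024). The main work is the upper bound.

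## 4 Dynamic Regret Upper Bound

We measure non-stationarity by how often a polynomial model has to be replaced.

**Definition 3 (Regular Intervals).** An interval $I\subseteq[T]$ is *$r$-regular* if some $\mathbb R^K$-valued polynomial $P$ of degree below $r$ satisfies
$$\operatorname{osc}(\mu_t-P(t))\le\sqrt{K/|I|}\qquad\text{for all }t\in I.$$

Single rounds are regular, and so are subintervals of regular intervals.

**Theorem 2 (Proof in Section 5).** There is an algorithm $\pi$, with inputs $K$ and $T$ only, such that for every environment, every $r\ge1$ and every partition of $[T]$ into $r$-regular intervals $I_1,\dots,I_L$,
$$R(\pi,T)\le C_r\,\ell^7\sum_{i=1}^L\sqrt{K|I_i|}.$$

**Corollary 3 (Proof in Appendix B).** This algorithm satisfies all of the following bounds.

1. In every environment and for every $r\ge1$, $R(\pi,T)\le C_r\ell^7\,\mathsf R_r(V_r)$.
2. In every $(\beta,\lambda)$-Hölder environment, $R(\pi,T)\le C_\beta\ell^7\,\mathsf R_\beta(\lambda)$.
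3. If the differences between arms are polynomials of degree below $r$ on each of $L$ intervals partitioning $[T]$, then $R(\pi,T)\le C_r\ell^7\sqrt{KLT}$.

Since regret is at most $T$, the first two bounds match Theorem 1 up to a factor $\ell^7$. We have not optimized this factor or the constants.

We now compare with significant shifts. An arm has *significant regret* on an interval $J$ if $\sum_{t\in J}\delta_t(a)\ge\sqrt{K|J|}$. A *significant phase* ends once every arm has had significant regret on some interval since the phase began. Up to logarithms, Suk and Kpotufe (2022) bound regret by $\sum_I\sqrt{K|I|}$, summed over these phases.

**Proposition 4 (Proof in Appendix B).** If $T\ge K^6$, there is an environment with $V_2=0$ whose significant phases satisfy $\sum_I\sqrt{K|I|}\ge K\sqrt{T/14}$.

On this environment, Corollary 3 gives $\tilde O(\sqrt{KT})$.

## 5 More Details About the Algorithm

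The algorithm consists of a restarting scheme, AUDIT, and a base algorithm, HUB.

### 5.1 Restarting by Audits

In this subsection, the arms may be replaced by any finite action sets $\mathcal X_t$ fixed before play. Then $\delta_t$ is the gap to the best action of $\mathcal X_t$.

A *copy* of a base algorithm is started on an interval $W$ whose length it knows. In each round it proposes an action $a_t$. With probability $1/M$, independently of everything else, it is then shown $Y_t(a_t)$.

**Definition 4 (Reliability).** A base algorithm is *$\rho$-reliable* on a family $\mathcal I$ of subintervals of $[T]$ if, for each $W\in\mathcal I$, a copy started on $W$ satisfies $\sum_{t\in W}\delta_t(a_t)\le\rho\sqrt{|W|}$ with probability at least $1-T^{-3}$.

**Algorithm 1: AUDIT.** The inputs are $T$, a base algorithm and $\rho$. Set $\tau=4\ell^2\rho$. Play proceeds in *episodes*. Each episode runs consecutive *blocks* of lengths $1,2,4,\dots$ until an alarm is raised.

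At the start of a block $B$ of length $N$:

1. Start a fresh copy on $B$, called the *incumbent*.
2. The *windows* of $B$ are $B$ itself and the intervals obtained from it by repeated halving. Select each window $W$ independently with probability $\sqrt{|W|/N}$. When a selected window begins, start a fresh copy on it, called an *audit*, with score $H_W=0$.

In each round $t$ of the block:

3. Every running copy proposes an action. Draw a *lane* $L_t$ uniformly from $\{*,0,\dots,\ell-1\}$.
4. Play as follows, writing $Y$ for the reward received.
   - If $L_t=*$, play the incumbent's proposal, show it $Y$, and subtract $MY$ from the score of every running audit.
   - If $L_t=j$ and an audit of length $2^j$ is running, play its proposal, show it $Y$, and add $MY$ to its score.
   - Otherwise, play the incumbent's proposal and discard $Y$.
5. If a running audit has $H_W>\tau\sqrt{|W|}$, raise an *alarm*: stop all copies and begin a new episode in the next round. Otherwise, stop each audit that has $H_W<-\tau\sqrt{|W|}$ or whose window has ended.

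The selection probabilities follow Chen et al. (2019) and Wei and Luo (2021). The differences are in the feedback and the test. An audit never changes what the incumbent observes, and the two are compared over the same rounds, so the optimal value cancels. False alarms can occur, but their probability is controlled by the incumbent's regret.

**Theorem 5 (Proof in Appendix C).** Suppose $\mathcal I$ is closed under taking subintervals and the base algorithm is $\rho$-reliable on $\mathcal I$, with $\rho\ge8\ell^2$. Then for every partition of $[T]$ into $I_1,\dots,I_L\in\mathcal I$, the regret of AUDIT is at most $C\ell^2\rho\sum_i\sqrt{|I_i|}$.

### 5.2 Base Algorithm: Comparing Arms with a Hub

The component shared by all arms is arbitrary, so we estimate differences by randomizing between two arms, as in Greenewald et al. (2017). Fitting a polynomial to each of the $K^2$ differences would lead to a bound of order $K\sqrt n$ over $n$ rounds. A fixed reference arm is also unsuitable, since it may become expensive to play.

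HUB compares each candidate arm with a *hub*, the candidate with the smallest random label. It keeps separate data for each accuracy level, as in Auer (2002) and Takemura et al. (2021).

**Algorithm 2: HUB on an interval $W$ of length $n$.**

*Initialization.*

- Let the coordinates of $\phi(t)$ form a basis of the polynomials of degree below $\ell$, restricted to $W$, such that $\sum_{t\in W}\phi(t)\phi(t)^\top=nI$.
- Draw independent uniform labels $U_a\in[0,1]$ for the arms.
- Put $w_j=2^{-j}$ and $\omega_j=13\ell w_j$. Let $J$ be the least $j\ge0$ with $w_j<\sqrt{K/n}$.
- For each level $j<J$ and ordered pair of arms $(a,h)$, keep an initially empty data set of records $(\phi(s),Z_s)$. Its ridge statistics are $\Gamma_{j,a,h}=I+\sum\phi(s)\phi(s)^\top$ and $\hat\vartheta_{j,a,h}=\Gamma_{j,a,h}^{-1}\sum\phi(s)Z_s$.

*Round $t$.* Set $A_0=[K]$. For $j=0,\dots,J-1$:

1. Let $h$ be the arm of $A_j$ with the smallest label.
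2. If some $a\in A_j\setminus\{h\}$ has $\|\phi(t)\|_{\Gamma_{j,a,h}^{-1}}>w_j$, take the first such $a$ and *explore $(a,h)$ at level $j$*. That is, propose $a$ or $h$ by a fair coin. If a reward $Y$ is shown, add $(\phi(t),Z_t)$ to this data set, where $Z_t=2Y$ if $a$ was proposed and $Z_t=-2Y$ otherwise. Then end the round.
3. Otherwise, set $\hat z(h)=0$ and $\hat z(a)=\langle\phi(t),\hat\vartheta_{j,a,h}\rangle$ for the other $a\in A_j$. Define
$$Q_i=\Big\{a\in A_j:\ \max_{b\in A_j}\hat z(b)-\hat z(a)\le4i\omega_j\Big\}.$$
Take the least odd $i\in(2\ell,4\ell)$ with $|Q_{i+1}|\le2|Q_{i-1}|$, and set $A_{j+1}=Q_i$.

If no level explores, propose any arm of $A_J$.

The index in Step 3 exists, since otherwise $|Q_{4\ell}|>2^\ell|Q_{2\ell}|>K$. This step is the region-growing device from graph partitioning (Awerbuch, 1985). It ensures that each candidate set lies between the top $k$ and the top $2k$ arms for some $k$. That property lets us show that only $\tilde O(K)$ pairs are ever explored.

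**Theorem 6 (Proof in Appendix D).** For every $r\ge1$ there is $T_0(r)$ such that, for $T\ge T_0(r)$, HUB is $(C_0\ell^5\sqrt K)$-reliable on the $r$-regular intervals. Here $C_0\ge8$ does not depend on $r$.

**Proof of Theorem 2.** Run AUDIT with base HUB and $\rho=C_0\ell^5\sqrt K$. This algorithm does not depend on $r$. For $T\ge T_0(r)$, combine Theorems 5 and 6. For smaller $T$, the regret is at most $T_0(r)$, which is absorbed in $C_r$. ∎

## 6 Linear Bandits with Changing Action Sets

Let $\mathcal X_t$ be finite subsets of the unit ball of $\mathbb R^d$, fixed before play and revealed one round at a time. Rewards lie in $[0,1]$, and action $x$ has mean $\langle x,\theta_t\rangle$, where $\|\theta_t\|_2\le1$. In this section, $V_r=T^{r-1}\sum_t\|D^r\theta_t\|_2$.

**Theorem 7 (Proof in Appendix E).** There is an algorithm $\pi$, with inputs $d$ and $T$ only, such that for every $r\ge1$,
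$$R(\pi,T)\le C_r\ell^5\Big(d\sqrt T+d^{\frac{4r+1}{4r+2}}V_r^{\frac1{2r+1}}T^{\frac{r+1}{2r+1}}\Big).$$

**Remark.** The two-armed instances of Theorem 1 are linear bandits with $d=2$, so the dependence on $V_r$ and $T$ is optimal up to logarithms. We do not claim that the power of $d$ is optimal. The proof needs the action sets to be independent of the learner's play.

## References

- Y. Abbasi-Yadkori, A. György and N. Lazić. A new look at dynamic regret for non-stationary stochastic bandits. *JMLR*, 2023.
- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
- P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
- B. Awerbuch. Complexity of network synchronization. *JACM*, 1985.
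- D. Baby and Y.-X. Wang. Adaptive online estimation of piecewise polynomial trends. *NeurIPS*, 2020.
- O. Besbes, Y. Gur and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*, 2014.
- Y. Chen, C.-W. Lee, H. Luo and C.-Y. Wei. A new algorithm for non-stationary contextual bandits: efficient, optimal, and parameter-free. *COLT*, 2019.
- W. C. Cheung, D. Simchi-Levi and R. Zhu. Learning to optimize under non-stationarity. *AISTATS*, 2019.
- K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 1989.
- K. Greenewald, A. Tewari, S. Murphy and P. Klasnja. Action centered contextual bandits. *NeurIPS*, 2017.
- Z. Hu, Y. Yao, J. Zhang and Z. Zhou. Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891, 2026.
- S. Jia, Q. Xie, N. Kallus and P. Frazier. Smooth non-stationary bandits. *ICML*, 2023.
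- E. Mammen and S. van de Geer. Locally adaptive regression splines. *Annals of Statistics*, 1997.
- A. G. Manegueu, A. Carpentier and Y. Yu. Generalized non-stationary bandits. arXiv preprint, 2021.
- S. Min and D. Russo. An information-theoretic analysis of nonstationary bandit learning. arXiv:2302.04452, 2023.
- M. Sharir and P. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press, 1995.
- J. Suk. Adaptive smooth non-stationary bandits. arXiv:2407.08654, 2024.
- J. Suk and S. Kpotufe. Tracking most significant arm switches in bandits. *COLT*, 2022.
- E. Szemerédi. On a problem of Davenport and Schinzel. *Acta Arithmetica*, 1974.
- K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura and K. Kawarabayashi. A parameter-free algorithm for misspecified linear contextual bandits. *AISTATS*, 2021.
- R. J. Tibshirani. Adaptive piecewise polynomial estimation via trend filtering. *Annals of Statistics*, 2014.
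- C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*, 2021.

## A Proof of the Lower Bound (Theorem 1)

**Construction.** Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$, supported in $[0,1]$ and equal to one on $[1/4,3/4]$. Let $n\in[K,T]$ be an integer, and put $\Delta=c\sqrt{K/n}$ with $0<c\le1/8$.

Form $\lfloor T/n\rfloor$ consecutive segments of length $n$. For segment $i$, draw an independent uniform arm $a_i$. In the $u$-th round of that segment, $a_i$ has mean $\frac12+\Delta\psi(u/n)$. All other means are $\frac12$, and rewards are Bernoulli.

**Regret on a Segment.** Fix $i$ and condition on $a_1,\dots,a_{i-1}$. Let $\mathbb P_a$ be the law of the history through segment $i$ when $a_i=a$. Let $\mathbb P_0$ be its law when this segment has no bump.

Put $\Psi=\sum_{u=1}^n\psi(u/n)\ge n/3$. Let $N_a$ count the plays of $a$ in the segment, and let $X_a\in[0,1]$ be the sum of $\psi(u/n)/\Psi$ over those plays. The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le4\Delta^2\mathbb E_0N_a$. By the Pinsker and Jensen inequalities,
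$$\frac1K\sum_a\mathbb E_aX_a\le\frac1K+\Delta\sqrt{2n/K}\le\frac34.$$
The segment therefore contributes expected regret at least $\Delta\Psi/4\ge\Delta n/12$. The segments cover at least $T/2$ rounds, so some choice of the $a_i$ gives
$$R(\pi,T)\ge\frac c{24}\,T\sqrt{K/n}.\tag{1}$$

**Checking the Budget.** For smooth $g$ we have $D^rg(t)=\int_{[0,1]^r}g^{(r)}(t+u_1+\dots+u_r)\,du$, so $\sum_t|D^rg(t)|\le\|g^{(r)}\|_{L^1}$. Summing over the bumps,
$$V_r\le\|\psi^{(r)}\|_{L^1}\,\Delta\,(T/n)^r.$$
Let $n_0=(KT^{2r}/V^2)^{1/(2r+1)}$, so that $\mathsf R_r(V)=\sqrt{KT}+T\sqrt{K/n_0}$.

If $n_0\le T$, take $n=\max\{K,\lceil n_0\rceil\}$. Then $V_r\le V$ whenever $c\le1/\|\psi^{(r)}\|_{L^1}$, and (1) proves the claim. If $n_0>T$, then $\mathsf R_r(V)\le2\sqrt{KT}$. In that case use the same argument with $n=T$ and $\psi\equiv1$, for which $V_r=0$.

For the Hölder claim, the $k$-th derivative of each mean, as a function of $t/T$, is $O_k(\Delta(T/n)^k)$. Applying this with $k=m$ and $k=m+1$ bounds the Hölder coefficient by $C_\beta\Delta(T/n)^\beta$. Now choose $n$ as above, with $(\beta,\lambda)$ in place of $(r,V)$. ∎

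## B Proofs of Corollary 3 and Proposition 4

**Lemma 8.** Let $u_1,\dots,u_T$ lie in a space with a seminorm, and put $V=T^{r-1}\sum_t\|D^ru_t\|$. Let $\kappa>0$. Then $[T]$ can be partitioned into at most $1+2(V^2T/\kappa)^{1/(2r+1)}$ intervals $I$, on each of which $u$ is uniformly within $\sqrt{\kappa/|I|}$ of a polynomial of degree below $r$.

*Proof.* For $t\ge s$, Newton's formula with remainder is
$$u_t=\sum_{i<r}\binom{t-s}{i}D^iu_s+\sum_{v=s}^{t-r}\binom{t-v-1}{r-1}D^ru_v.\tag{2}$$
Build $I_1,\dots,I_L$ from left to right, making each as long as possible subject to the required property. Put $v_i=T^{r-1}\sum_{t\in I_i,\,t\le T-r}\|D^ru_t\|$ and $n_i=|I_i|+1$.

For $i<L$, the property fails when the next round is added to $I_i$. By (2), this implies $(n_i/T)^{r-1}v_i>\sqrt{\kappa/n_i}$. Equivalently,
$$v_i^{\frac2{2r+1}}(n_i/T)^{\frac{2r-1}{2r+1}}>(\kappa/T)^{\frac1{2r+1}}.$$
Sum over $i<L$ and apply Hölder's inequality, using $\sum v_i\le V$ and $\sum n_i\le2T$. This gives $(L-1)(\kappa/T)^{1/(2r+1)}\le2V^{2/(2r+1)}$. ∎

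**Proof of Corollary 3.** By Cauchy–Schwarz, the sum in Theorem 2 is at most $\sqrt{KLT}$. This proves Part 3. Part 1 follows from Lemma 8 with the seminorm $\operatorname{osc}$ and $\kappa=K$.

For Part 2, the Taylor polynomials of degree $m$ have $\operatorname{osc}$-error at most $2\lambda(n/T)^\beta$ on an interval of length $n$. So the interval is $(m+1)$-regular if $n=1$ or $n\le n_1$, where $n_1=(KT^{2\beta}/(4\lambda^2))^{1/(2\beta+1)}$. Hence there is a regular partition with $L\le1+2T/n_1$. ∎

**Proof of Proposition 4.** With $x=t/T$, let
$$\mu_t(a)=\tfrac12+\tfrac12\big(x^2-(x-a/K)^2\big).$$
These means lie in $[0,1]$ and are linear in $t$, so $V_2=0$. If $|x-a/K|\ge2/K$, then $\delta_t(a)\ge K^{-2}$.

Put $n=\lceil T/K\rceil\ge K^5$, and consider any $7n$ consecutive rounds. For each arm $a$, we have $|x-a/K|\ge2/K$ throughout the first $n$ rounds or throughout the last $n$. The arm's regret there is at least $n/K^2\ge\sqrt{Kn}$.

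Every significant phase therefore has length at most $7n\le14T/K$. It follows that $\sum_I\sqrt{K|I|}\ge T\sqrt{K}/\sqrt{14T/K}=K\sqrt{T/14}$. ∎

## C Proof of the Reduction (Theorem 5)

**Overview of Argument.** We condition on everything except the selection of windows. The proposals of every possible copy are then fixed. An incumbent with large regret has many windows on which an audit would expose it, so one of them is soon selected. An incumbent with small regret has few such windows, so it usually survives.

**Preliminaries.** Draw all rewards and lanes in advance. For each start $s\le T$ and length $2^j\le T$, create a potential incumbent and a potential audit, each with its own random seed. Run both on their entire interval, truncated at $T$. The incumbent receives feedback when $L_t=*$, and the audit when $L_t=j$.

Let $\Xi$ collect the rewards, lanes and seeds. The window selections are independent of $\Xi$. Any copy that AUDIT actually starts agrees with its potential version until it is stopped.

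Write $a_t^B$ and $\tilde a_t^W$ for the proposals of the incumbent on $B$ and the audit on $W$. For a set of rounds $S$, put
$$R_B(S)=\sum_{t\in S\cap[T]}\delta_t(a^B_t),\qquad\tilde R_W(S)=\sum_{t\in S\cap[T]}\delta_t(\tilde a^W_t).$$
For a window $W$ of $B$, let $W_t=W\cap[1,t]$. The potential score is
$$H_W(t)=M\sum_{u\in W_t}\Big(\mathbf 1\{L_u=\log_2|W|\}\,Y_u(\tilde a_u^W)-\mathbf 1\{L_u=*\}\,Y_u(a_u^B)\Big).$$
Each increment lies in $[-M,M]$. Given the seeds and the earlier lanes and rewards, its mean is $\delta_u(a^B_u)-\delta_u(\tilde a^W_u)$.

Let $\mathcal G$ be the event that every potential copy on an interval of $\mathcal I$ meets its reliability bound, and that for all $B,W,t$,
$$\big|H_W(t)-R_B(W_t)+\tilde R_W(W_t)\big|\le\rho\sqrt{|W|}.\tag{3}$$
There are at most $2T\ell$ copies and $T^2\ell^2$ triples $(B,W,t)$ with $t\in W$. Since $\rho\ge4M\sqrt\ell$, the Azuma–Hoeffding inequality bounds the failure probability of each instance of (3) by $2e^{-8\ell}$. Hence $\mathbb P(\mathcal G^c)\le3/T$. The event $\mathcal G$ depends only on $\Xi$.

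The lane $L_t$ is independent of the proposals in round $t$ and of which copies are running. Averaging over it gives $R(\pi,T)=\mathbb E\,\bar R$, where
$$\bar R=\sum_B\Big(R_B(B')+\frac1M\sum_{W\text{ selected in }B}\big(\tilde R_W(W')-R_B(W')\big)\Big).\tag{4}$$
The outer sum is over the blocks that are started. The sets $B'$ and $W'$ are the rounds in which the respective copies actually run. Since $\bar R\le T$, the event $\mathcal G^c$ contributes at most $3$.

From now on, fix $\Xi\in\mathcal G$. All remaining expectations are over the selections, which are fresh in each block.

**Three Properties of an Audit.** Let $W$ be a selected window of $B$.

- **(a)** $\tilde R_W(W')-R_B(W')\le3\tau\sqrt{|W|}$.

  Before the audit's last round, its score is at least $-\tau\sqrt{|W|}$. Apply (3), and add one for the last round.

- **(b)** If $W\in\mathcal I$ and $R_B(W)>3\tau\sqrt{|W|}$, then the block ends no later than the last round of $W$.

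  Reliability and (3) give $H_W(t)\ge R_B(W_t)-2\rho\sqrt{|W|}$ for all $t\in W$. So the audit is never stopped for a low score, and its final score exceeds $\tau\sqrt{|W|}$.

- **(c)** If the audit raises an alarm, then $R_B(W)>\frac\tau2\sqrt{|W|}$.

  This follows from (3), because gaps are nonnegative and $\tau-\rho\ge\tau/2$.

**Bounding Regret within a Block.** Condition on the selections in earlier blocks, and let $B$ have length $N$. There are at most $\ell$ window lengths, and the windows of each length partition $B$. By (a), the audit term of (4) has expectation at most
$$\frac{3\tau}M\sum_W\frac{|W|}{\sqrt N}\le3\tau\sqrt N.\tag{5}$$

Call a window *bad* if it lies inside some $I_i$ and $R_B(W)>3\tau\sqrt{|W|}$. Badness does not depend on the selections in $B$. Put
$$X_B=\sum_{\text{bad }W\subseteq B'}\sqrt{|W|}.$$
List the bad windows in order of their last rounds, and let $p_1,p_2,\dots$ be their selection probabilities. Then
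$$\sum_kp_k\prod_{k'<k}(1-p_{k'})\le1.$$
Since $\sqrt{|W|}=\sqrt N p_k$ for the $k$-th window, the windows up to and including the first selected one contribute at most $\sqrt N$ to $\mathbb EX_B$.

By (b), any later window in the list that lies in $B'$ has the same last round as the first selected one. These windows have distinct lengths, so they contribute at most $\sqrt N/(1-2^{-1/2})\le3.5\sqrt N$. Hence $\mathbb EX_B\le5\sqrt N$.

Each interval $B'\cap I_i$ is a disjoint union of windows, with at most two of each length. The square roots of their lengths sum to at most $7\sqrt{|B'\cap I_i|}$. Repeatedly replace every bad window in this union by its two halves. The process ends, since single rounds are not bad.

Each resulting window satisfies $R_B(W)\le3\tau\sqrt{|W|}$. It is either one of the original windows or half of a bad window inside $B'$. Therefore
$$R_B(B')\le3\tau\Big(7\sum_i\sqrt{|B'\cap I_i|}+\sqrt2\,X_B\Big).\tag{6}$$

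For a given block, all but at most two of the nonempty sets $B'\cap I_i$ are entire intervals $I_i$. So
$$\sum_B\sum_i\sqrt{|B'\cap I_i|}\le\sum_i\sqrt{|I_i|}+2\sum_B\sqrt{|B|}.$$
Combining this with (4), (5) and (6),
$$\mathbb E\bar R\le C\tau\Big(\sum_i\sqrt{|I_i|}+\mathbb E\sum_B\sqrt{|B|}\Big).\tag{7}$$

**Bounding the Probability of a False Alarm.** Suppose $B\subseteq I_i$, so that $R_B(B)\le\rho\sqrt N$. By (c), only windows with $\sqrt{|W|}<2R_B(W)/\tau$ can raise an alarm. The probability that any of them is selected is at most
$$\sum_W\frac{2R_B(W)}{\tau\sqrt N}\le\frac{2\ell\rho}{\tau}=\frac1{2\ell}.\tag{8}$$

**Summing over Episodes.** A block of length $N$ begins in the $N$-th round of its episode $E$. Thus the blocks of $E$ satisfy
$$\sum_{B}\sqrt{|B|}\le3.5\sqrt{|E|}\le3.5\sum_i\sqrt{|E\cap I_i|}.$$

Fix $i$. At most one episode that meets $I_i$ starts before $I_i$. For the $k$-th episode that starts inside $I_i$, let $x_k$ be the number of rounds of $I_i$ from its start onward. Put $x_k=0$ if there is no such episode.

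This episode has at most $\ell$ scheduled blocks contained in $I_i$, and they cover at least $x_k/2$ rounds. By (8), with conditional probability at least $1/2$ none of them raises an alarm. In that case $x_{k+1}\le x_k/2$. In every case $x_{k+1}\le x_k$. Hence
$$\mathbb E\sqrt{x_{k+1}}\le\tfrac12\big(1+2^{-1/2}\big)\,\mathbb E\sqrt{x_k},\qquad\text{so}\qquad\sum_k\mathbb E\sqrt{x_k}\le7\sqrt{|I_i|}.$$
It follows that $\mathbb E\sum_E\sqrt{|E\cap I_i|}\le8\sqrt{|I_i|}$, and therefore $\mathbb E\sum_B\sqrt{|B|}\le28\sum_i\sqrt{|I_i|}$. Substituting in (7), with $\tau=4\ell^2\rho$, completes the proof. ∎

## D Proof of the Base Guarantee (Theorem 6)

**Overview of Argument.** A pair can be explored only about $w_j^{-2}$ times at level $j$, at a cost of about $w_j$ each time. It therefore suffices to show that $\tilde O(K)$ pairs are explored. Only $\tilde O(qK)$ pairs are ever together among the top $q$ arms. Among those, the random labels allow only an $\tilde O(1/q)$ fraction to have their second arm as the hub.

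**Preliminaries.** By Fact 11, we can choose $T_0(r)$ so that the following holds for $T\ge T_0(r)$: we have $r\le\ell$, and every Davenport–Schinzel sequence of order $r-1$ on $k\le T$ symbols has length at most $\ell k$.

Let $W$ be $r$-regular, with length $n$. Put $\varepsilon=\min\{1,\sqrt{K/n}\}$. Fix a polynomial $P=(P_a)_{a\in[K]}$ of degree below $r$ with $\operatorname{osc}(\mu_t-P(t))\le\varepsilon$ on $W$. If $\varepsilon=1$, we may take $P=0$. Define
$$g_t(a)=\max_bP_b(t)-P_a(t),\qquad G_t(x)=\{a:g_t(a)\le x\}.$$
On $W$ we have $|P_a-P_b|\le2$ and $\delta_t(a)\le g_t(a)+\varepsilon$.

Rank the arms at time $t$ by $P_a(t)$, breaking ties in favor of the smaller index. Let $\mathrm{Top}_k(t)$ be the first $\min\{k,K\}$ arms. These sets are deterministic, and every $G_t(x)$ with $x\ge0$ is one of them.

**Accuracy of the Regressions.** Fix a data set $(j,a,h)$. On $W$, write $P_a(t)-P_h(t)=\langle\phi(t),\vartheta\rangle$. The normalization of $\phi$ gives $\|\vartheta\|_2\le2$.

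A recorded response lies in $[-2,2]$ and has conditional mean $\mu_t(a)-\mu_t(h)$. This is within $\varepsilon$ of $\langle\phi(t),\vartheta\rangle$. Each round is recorded at most once, so $\Gamma_{j,a,h}\preceq(1+n)I$ and $\log\det\Gamma_{j,a,h}\le\ell^2$.

Apply Lemma 12 with $\Lambda=\ell^2$. Every record has $\|\phi(t)\|_{\Gamma^{-1}}>w_j$ just before it is added. Hence
$$\text{each data set at level }j\text{ has at most }2\ell^2/w_j^2\text{ records.}\tag{9}$$
Also $\varepsilon\le w_j$ for $j<J$. So, outside an event of probability $K^2\ell e^{-8\ell}$, every estimate computed in Step 3 satisfies
$$\big|\hat z(a)-P_a(t)+P_h(t)\big|\le11\ell w_j+\sqrt2\,\ell\varepsilon\le\omega_j.\tag{10}$$

**Shape of the Candidate Sets.**

**Lemma 9.** If (10) holds, then every set $A_j$ formed in round $t$ satisfies:

1. $G_t(16\ell\omega_j)\subseteq A_j\subseteq G_t(32\ell\omega_j)$;
2. $\mathrm{Top}_k(t)\subseteq A_j\subseteq\mathrm{Top}_{2k}(t)$ for some $k\in[K]$.

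*Proof.* Both claims hold for $A_0=[K]$. Suppose they hold for $A_j$ and Step 3 is reached. Then $A_j$ contains a maximizer of $P_a(t)$, so each estimated gap is within $2\omega_j$ of $g_t(a)$. For $0\le i<4\ell$, the first claim gives
$$Q_i\subseteq G_t((4i+2)\omega_j)\subseteq Q_{i+1}.$$
For the index $i$ that is chosen, we therefore have
$$Q_{i-1}\subseteq G_t((4i-2)\omega_j)\subseteq A_{j+1}\subseteq G_t((4i+2)\omega_j)\subseteq Q_{i+1}.$$
The first claim follows from $4i-2\ge8\ell$, $4i+2\le16\ell$ and $\omega_j=2\omega_{j+1}$. For the second, take $k=|G_t((4i-2)\omega_j)|$. Then $|G_t((4i+2)\omega_j)|\le|Q_{i+1}|\le2|Q_{i-1}|\le2k$. ∎

**Counting Pairs near the Top.** For $q\ge2$, let $\mathcal P_q$ be the set of ordered pairs of distinct arms that belong together to $\mathrm{Top}_q(t)$ for some $t\in W$. We bound its size by the sampling method of Clarkson and Shor (1989).

**Lemma 10.** $|\mathcal P_q|\le4e\ell qK$.

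*Proof.* For a nonempty set $S$ of arms, list its highest-ranked arm at each $t\in W$, and merge consecutive repetitions.

Suppose two arms $a<b$ form an alternating subsequence of length $r+1$ in this list. Then $P_a-P_b$ is alternately nonnegative and negative at $r+1$ points. After adding a small positive constant, it changes sign $r$ times. This is impossible for a polynomial of degree below $r$. So the list is a Davenport–Schinzel sequence of order $r-1$, and its length is at most $\ell|S|$.

Independently place each arm in $S_1$ with probability $1/(2q)$, in $S_2$ with probability $1/(2q)$, and otherwise in neither. As $t$ ranges over $W$, the pair formed by the leaders of $S_1$ and $S_2$ takes at most $\ell(|S_1|+|S_2|)$ values. The expectation of this bound is $\ell K/q$.

Fix $(a,h)\in\mathcal P_q$ and a round $t$ with $a,h\in\mathrm{Top}_q(t)$. It is the pair of leaders at $t$ if $a\in S_1$, $h\in S_2$, and no other arm of $\mathrm{Top}_q(t)$ is in either set. This has probability at least
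$$(2q)^{-2}(1-1/q)^{q-2}\ge1/(4eq^2).$$
Thus $|\mathcal P_q|/(4eq^2)\le\ell K/q$. ∎

**Counting Explored Pairs.** By a union bound, outside an event of probability $T^2e^{-7\ell}$,
$$\min_{a\in\mathrm{Top}_k(t)}U_a\le7\ell/k\qquad\text{for all }t\in W,\ k\in[K].$$
Suppose $(a,h)$ is explored in round $t$. Take $k$ from Lemma 9, and let $q$ be the power of two in $[2k,4k)$. Both arms lie in $\mathrm{Top}_q(t)$. The hub has the smallest label in a set containing $\mathrm{Top}_k(t)$, so $U_h\le28\ell/q$.

The number of explored pairs is therefore at most $\sum_qX_q$, where $q$ ranges over at most $\ell$ powers of two and
$$X_q=\big|\{(a,h)\in\mathcal P_q:\ U_h\le28\ell/q\}\big|.$$
This count does not involve the candidate sets, so their dependence on the labels causes no difficulty.

By Lemma 10, $\mathbb EX_q\le112e\ell^2K$. Grouping pairs by $h$ writes $X_q$ as a sum of independent variables in $[0,K]$. Hence $\mathbb Ee^{X_q/K}\le e^{2\mathbb EX_q/K}$, and Markov's inequality gives
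$$\mathbb P(X_q>2\mathbb EX_q+6\ell K)\le e^{-6\ell}.$$
So, outside a further event of probability $\ell e^{-6\ell}$, at most $C\ell^3K$ pairs are explored.

**Summing the Regret.** Let $N_j$ be the number of rounds that explore at level $j$. By (9), at most $C\ell^5K/w_j^2$ of them receive feedback. Apply Lemma 13 to the indicators of these rounds. Outside an event of probability $\ell e^{-6\ell}$,
$$N_j\le\min\{n,\ C\ell^6K/w_j^2\}\qquad\text{for all }j<J.$$
By Lemma 9, a proposal from $A_j$ has $g_t(a_t)\le416\ell^2w_j$. For any $x>0$, summing two geometric series gives $\sum_j\min\{nw_j,x/w_j\}\le4\sqrt{nx}$. Since $w_J<\sqrt{K/n}$, we conclude that
$$\sum_{t\in W}\delta_t(a_t)\le n\varepsilon+416\ell^2\Big(nw_J+\sum_{j<J}w_jN_j\Big)\le C_0\ell^5\sqrt{Kn}.$$
The total failure probability is at most $K^2\ell e^{-8\ell}+T^2e^{-7\ell}+2\ell e^{-6\ell}\le T^{-3}$. ∎

## E Proof for Linear Bandits (Theorem 7)

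We may assume $r\le\ell$, since otherwise $T\le2^r$. Let $\mathcal I$ consist of the intervals $W$ on which $\theta_t$ is uniformly within Euclidean distance $\sqrt{d/|W|}$ of a polynomial of degree below $r$. This family is closed under taking subintervals.

**Base Algorithm.** On an interval $W$ of length $n$, take $\phi$ as in HUB and set $z_t(x)=x\otimes\phi(t)$. Keep ridge statistics $\Gamma$ and $\hat\vartheta$ from the rounds with feedback. Propose an action $x_t\in\mathcal X_t$ maximizing
$$\langle z_t(x),\hat\vartheta\rangle+12\ell\sqrt d\,\|z_t(x)\|_{\Gamma^{-1}}.$$

**Reliability.** Let $W\in\mathcal I$ and $\varepsilon=\min\{1,\sqrt{d/n}\}$. Choose a polynomial $P$ within $\varepsilon$ of $\theta_t$ on $W$. Then $\langle x,P(t)\rangle=\langle z_t(x),\vartheta\rangle$ for a vector $\vartheta$ with
$$\|\vartheta\|_2^2=\frac1n\sum_{t\in W}\|P(t)\|_2^2\le4.$$
Also $\Gamma\preceq(1+n)I$, so Lemma 12 applies with $\Lambda=d\ell^2$. Its confidence radius is at most $11\ell\sqrt d+\varepsilon\sqrt n\le12\ell\sqrt d$.

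Put $s_t=\min\{1,\|z_t(x_t)\|_{\Gamma^{-1}}\}$. On the confidence event, the choice of $x_t$ and the bound $\delta_t\le1$ give
$$\delta_t(x_t)\le2\varepsilon+24\ell\sqrt d\,s_t.$$
Lemmas 12 and 13 give $\sum_{t\in W}s_t^2\le2M(2d\ell^2+6\ell)$, outside an event of probability $e^{-6\ell}$. By Cauchy–Schwarz, the base algorithm is $(C\ell^3d)$-reliable on $\mathcal I$.

**Conclusion.** Lemma 8 with $\kappa=d$ partitions $[T]$ into $L\le1+2(V_r^2T/d)^{1/(2r+1)}$ intervals of $\mathcal I$. By Theorem 5, the regret of AUDIT is at most $C\ell^5d\sqrt{LT}$, which gives the stated bound. ∎

## F Auxiliary Lemmas

A *Davenport–Schinzel sequence of order $s$* has no two equal adjacent entries, and no subsequence of length $s+2$ that alternates between two distinct symbols.

**Fact 11 (Szemerédi, 1974; see also Sharir and Agarwal, 1995).** For each fixed $s$, the maximum length of such a sequence on $k$ symbols is $O_s(k\log^*k)$ as $k\to\infty$, where $\log^*$ is the iterated logarithm.

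**Lemma 12 (Ridge Regression).** Let $z_1,z_2,\dots$ be predictable vectors. Let the responses $Z_i\in[-2,2]$ have conditional means within $\varepsilon$ of $\langle z_i,\vartheta\rangle$, where $\|\vartheta\|_2\le2$. Put
$$\Gamma_N=I+\sum_{i\le N}z_iz_i^\top,\qquad\hat\vartheta_N=\Gamma_N^{-1}\sum_{i\le N}z_iZ_i.$$
Suppose $\log\det\Gamma_N\le\Lambda$ always holds, where $\Lambda\ge\ell$. Then
$$\sum_{i\le N}\min\{1,\|z_i\|^2_{\Gamma_{i-1}^{-1}}\}\le2\Lambda.$$
Moreover, with probability at least $1-e^{-8\ell}$, for all $N$ and $z$,
$$|\langle z,\hat\vartheta_N-\vartheta\rangle|\le\|z\|_{\Gamma_N^{-1}}\big(11\sqrt\Lambda+\varepsilon\sqrt N\big).$$

*Proof.* The first claim follows from $\det\Gamma_i=(1+\|z_i\|^2_{\Gamma_{i-1}^{-1}})\det\Gamma_{i-1}$ and $\min\{1,x\}\le2\log(1+x)$.

Write $Z_i=\langle z_i,\vartheta\rangle+e_i+\eta_i$, where $|e_i|\le\varepsilon$ and $\eta_i$ is conditionally centered and $2$-sub-Gaussian. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, for conditionally $\sigma$-sub-Gaussian noise, with probability at least $1-p$ and for all $N$,
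$$\Big\|\sum_{i\le N}z_i\eta_i\Big\|^2_{\Gamma_N^{-1}}\le2\sigma^2\log\big(\sqrt{\det\Gamma_N}/p\big).$$
For $\sigma=2$ and $p=e^{-8\ell}$, the right side is at most $68\Lambda$. We also have $\|\sum z_ie_i\|_{\Gamma_N^{-1}}\le(\sum e_i^2)^{1/2}\le\varepsilon\sqrt N$ and $\|\vartheta\|_{\Gamma_N^{-1}}\le2$. Finally,
$$\Gamma_N(\hat\vartheta_N-\vartheta)=\sum z_i\eta_i+\sum z_ie_i-\vartheta,$$
and Cauchy–Schwarz gives the second claim. ∎

**Lemma 13 (Random Feedback).** Let $x_1,\dots,x_n\in[0,1]$ be predictable. Let each $\xi_t$ be Bernoulli with mean $1/M$, conditionally on the past. With probability at least $1-e^{-6\ell}$,
$$\sum_tx_t\le2M\Big(\sum_t\xi_tx_t+6\ell\Big).$$

*Proof.* The conditional mean of $e^{-\xi_tx_t}$ is $1-(1-e^{-x_t})/M\le e^{-x_t/(2M)}$. Hence $\exp\big(\sum_t(x_t/(2M)-\xi_tx_t)\big)$ has expectation at most one. Apply Markov's inequality. ∎
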